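# When Provider Fairness Is Free: A Stein Phenomenon in Top-K Re-ranking under Provider-Level Score Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Provider fair re-ranking is usually posed as a trade-off between user utility and the exposure of weak providers. The trade-off is measured with the scores of a base model, which are only estimates. We study it under the true scores, assuming that the base model makes one unbiased error per provider and that user tastes have a positive density and finite mean.

Our main result is a James–Stein theorem for top-$K$ recommendation. Suppose that the errors are i.i.d. Gaussian, and that tastes are bounded personalized scores plus i.i.d. terms with a continuous symmetric unimodal density $f$. With $m$ providers, a single re-ranker improves both max-min fairness and expected true user utility for **every** vector of true qualities if and only if $\int_1^\infty d\rho/(\rho^{m-2}f(\rho))<\infty$. For Student-$t$ terms with $a>1$ degrees of freedom, this means $m>a+4$. For Gaussian terms it never holds.

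When qualities lie in a known bounded set, no condition on the tails or the number of providers is needed. Moving a small fixed fraction of exposure to the fair shares then helps users under any given nondegenerate unbiased error law. Max-min regularization lacks this property.

## 1 Introduction

A recommender system serves providers as well as users, and weak providers need exposure to stay in the market. P-MMF [1] supports them by adding a max-min fairness (MMF) regularizer to user utility. It serves each user by a top-$K$ sort with one dual bonus per provider. Like related methods [3, 4], it is evaluated on a frontier along which more fairness means less utility.

That frontier uses the same scores to choose the lists and to evaluate them. Plain top-$K$ is therefore the most accurate policy by construction. However, a provider whose quality is overestimated receives too much exposure, and this error does not average out over users. Part of the inequality that a fair re-ranker removes is thus caused by noise.

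This paper asks whether top-$K$ lies on the *true* frontier. We assume neither that the scores are biased against weak providers nor that providers are equally good. Throughout, errors are at the provider level and tastes satisfy Assumption 1 below. The contributions are as follows.

(1) For i.i.d. Gaussian errors and the taste model in the abstract, we determine exactly when one re-ranker beats top-$K$ in both fairness and expected utility for all true qualities (Theorem 3). The criterion does not depend on $K$, the catalog, the personalized scores or the noise level.

(2) For any nondegenerate unbiased errors, we show that a small *exposure dividend* raises expected user utility. Under an index defined in Section 3, the dividend that is best for users is on average at least as fair as top-$K$ with perfect information (Theorem 1). We also show how to tune it under Gaussian errors and run it online (Section 4.4).

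(3) The form of the redistribution matters. Every continuous nonconstant regularizer, including MMF, loses true utility at first order for some qualities and Gaussian errors. With at least three providers of at least $K$ items each, affine rules such as the dividend are the only continuous exposure-based rules that never lose at first order (Theorem 2).

## 2 Related Work

Provider fairness has been enforced through exposure guarantees [3], welfare functions [4] and regularized online allocation [1, 2]. Greenwood et al. [5] and Seputis et al. [6] study when the resulting cost to users is small. We ask when it is negative.

Fairness constraints are known to raise utility when scores are biased against a group [7, 8], or when the training population is unrepresentative [10]. The closest work of this kind is by Emelianov et al. [9]. They show that parity can improve a single selection when unbiased estimates have group-dependent variances and the groups share a quality distribution. Our results use no distribution over qualities, allow equal variances, and concern personalized lists.

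Our methods come from statistical decision theory. James and Stein [11] improved on the unbiased estimate of a normal mean, and Brown [13] linked such improvements to the transience of diffusions. We use Stein's identity [12], differential inequalities in the manner of Berger [16], and Blyth's method [14] as developed by Brown and Hwang [15].

In optimization, the optimism of plug-in decisions is called the optimizer's curse [17]. Shrinking toward an anchor is known to help in portfolio choice [21] and in pooled stochastic programs [19]. The decomposition in Theorem 1(a) parallels that of Gupta and Kallus [19], and our tuning rule follows the Stein correction of Gupta and Rusmevichientong [20]. Davarnia and Cornuéjols [18] show that plug-in decisions can be uniformly improved in unconstrained quadratic programs, but not in certain constrained ones. Top-$K$ recommendation is constrained and has a non-quadratic loss. To our knowledge, no dominance criterion was known for it, with or without fairness.

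## 3 Provider Fair Re-ranking with Estimated Scores

Let $\mathcal I$ be the set of items and $\mathcal P$ the set of $m\ge2$ providers. Provider $p$ owns a nonempty set $\mathcal I_p$, and $p(i)$ is the owner of item $i$. Each user receives a list of $K$ items, where $1\le K<|\mathcal I|$. The true and estimated scores are
$$s_{u,i}=\theta_{p(i)}+\xi_{u,i},\qquad \hat s_{u,i}=X_{p(i)}+\xi_{u,i},\qquad X=\theta+Z .$$
Here $\theta\in\mathbb R^m$ is the unknown vector of provider qualities. The error $Z$ is drawn once, independently of the users. The platform observes $X$ and each user's taste vector $\xi_u$. Except in the online algorithm, it also knows the law of $\xi_u$.

**Assumption 1.** The taste vector has a finite mean and an everywhere positive density on $\mathbb R^{\mathcal I}$.

Any bounded score model satisfies this once an independent Gaussian term is added to each taste.

For a list $L$, let $c(L)\in\mathbb R^m$ count the items of each provider. A policy maps tastes to lists, possibly at random. Its exposure $e=\mathbb E\,c(L)$ lies in the convex hull $\mathcal E$ of the vectors $c(L)$. As in [1], fair shares are proportional to catalog size:
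$$\gamma_p=K|\mathcal I_p|/|\mathcal I|,\qquad \mathrm{MMF}(e)=\min_p e_p/\gamma_p\in[0,1].$$
We impose no exposure caps.

Let $V(e)$ be the largest value of $\mathbb E\sum_{i\in L}\xi_{u,i}$ among policies with exposure $e$. Define
$$U_x(e)=x\cdot e+V(e),\qquad G(x)=\max_{e\in\mathcal E}U_x(e)=\mathbb E\max_{|L|=K}\sum_{i\in L}(x_{p(i)}+\xi_{u,i}).$$
Then $U_\theta$ is true utility, $U_X$ is estimated utility, and
$$U_\theta(e)=U_X(e)-Z\cdot e. \tag{1}$$
Write $e(x)$ for the exposure of top-$K$ with qualities $x$. Plain top-$K$ has exposure $\hat e=e(X)$, and perfect information gives $e^*=e(\theta)$. Let $\mathcal W$ be the space of vectors in $\mathbb R^m$ with sum zero. The norm $|\cdot|$ of a vector is Euclidean.

**Lemma 1 (Dual Form).** *The function $G$ is $C^1$, has gradient $e(x)$, and is strictly convex on $\mathcal W$. The map $e(\cdot)$ is a bijection from $\mathcal W$ onto the relative interior $\mathcal E^\circ$, with inverse denoted $x(\cdot)$. The function $V$ is concave, bounded and upper semicontinuous on $\mathcal E$. On $\mathcal E^\circ$ it is $C^1$, with*
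$$V(e)=\min_x\{G(x)-x\cdot e\},\qquad \nabla V(e)=-x(e).$$

This is the usual duality of discrete choice [23]. The best policy with exposure $e\in\mathcal E^\circ$ is thus a top-$K$ sort with provider bonuses $\mu=x(e)-X$. It is the same policy for every $\theta$, so a re-ranker is specified by its exposure as a function of $X$.

Besides MMF, we use an unfairness index in units of user utility:
$$\mathrm{Unf}(e)=U_{x(e)}(e)-U_{x(e)}(\gamma)\ge0 .$$
It is the cost of moving to the fair shares in a market whose optimal exposure is $e$. It vanishes only at $\gamma$. In the logit model of Section 5, it equals the proportional-fairness gap $\sum_p\gamma_p\log(\gamma_p/e_p)$.

## 4 Our Approach: Exposure Dividends

We first analyze a simple re-ranker and compare it with regularization. We then use it to build a re-ranker that works for all qualities. Proofs are in the Appendix.

### 4.1 The dividend re-ranker

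The *dividend re-ranker* with rate $t\in[0,1]$ is the best policy with exposure
$$e_t=(1-t)\hat e+t\gamma .$$
For every $X$, it satisfies $\mathrm{MMF}(e_t)=(1-t)\mathrm{MMF}(\hat e)+t$. An evaluation on estimated scores charges it the apparent cost
$$C(t)=U_X(\hat e)-U_X(e_t)\ge0 .$$
Its expected true regret is $R(t)=G(\theta)-\mathbb E\,U_\theta(e_t)$.

**Theorem 1 (Free Fairness).** *Let Assumption 1 hold. Let $Z$ be integrable, have mean zero, and not be almost surely a multiple of $\mathbf 1$. Put $w=\mathbb E[Z\cdot\hat e]$.*

*(a) For every $\theta$, the function $R$ is convex, and*
$$R(t)=R(0)+\mathbb E\,C(t)-tw,\qquad R'(0)=-w<-R(0)<0 .$$

*(b) The smallest minimizer $t^*$ of $R$ is positive. We have $R(t)<R(0)$ for $0<t\le t^*$, and*
$$\mathbb E\,\mathrm{Unf}(e_{t^*})=\mathrm{Unf}(e^*)-R(t^*)\le \mathrm{Unf}(e^*)<\mathbb E\,\mathrm{Unf}(\hat e).$$

*(c) For every bounded set $\Theta$, there is $t_0>0$ such that $R(t)<R(0)$ for all $\theta\in\Theta$ and $0<t\le t_0$. The value $t_0$ depends on $\Theta$, the market and the law of $Z$.*

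The apparent cost therefore overstates the true cost by exactly $tw$ on average. By (b), the rate that is best for users removes all the unfairness caused by noise, and a further amount equal to the remaining regret.

### 4.2 Comparison with regularized re-ranking

A regularized re-ranker selects
$$e^\lambda\in\arg\max_{e\in\mathcal E}\{U_X(e)+\lambda r(e)\}.$$
This is the population form of the objective in [1]. Both regularizers considered there, $\min_p e_p/\gamma_p$ and $\sum_p\log(1+e_p/\gamma_p)$, are continuous on $\mathcal E$.

**Theorem 2 (Form of the Redistribution).**

*(a) Let Assumption 1 hold, and let $r$ be continuous and nonconstant on $\mathcal E$. There are $\theta$, a centered Gaussian error $Z$ (possibly correlated across providers), and $c>0$ such that, for all small $\lambda>0$,*
$$\mathbb E\,U_\theta(e^\lambda)\le\mathbb E\,U_\theta(\hat e)-c\lambda .$$

*(b) Suppose $m\ge3$ and every provider has at least $K$ items. Let $g:\mathcal E^\circ\to\mathcal W$ be continuous. The following are equivalent:*

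- *The derivative of $\mathbb E\,U_\theta(\hat e+tg(\hat e))$ at $t=0$ is nonnegative for every taste law satisfying Assumption 1, every $\theta$, and every finitely supported mean-zero $Z$.*
- *$g(e)=v-ce$ for a fixed vector $v$ and a constant $c\ge0$.*

### 4.3 One re-ranker for all qualities

The safe rate in Theorem 1 depends on a bound on the qualities. We now ask whether that bound can be dropped. A re-ranker *dominates* top-$K$ if its expected true utility is at least as large for every $\theta\in\mathbb R^m$, and larger for some $\theta$.

**Assumption 2.** The errors are $Z\sim N(0,\sigma^2I)$ with known $\sigma>0$. Tastes are $\xi_{u,i}=b_{u,i}+\zeta_{u,i}$, where $b_u\in[0,1]^{\mathcal I}$ has an arbitrary law. The $\zeta_{u,i}$ are i.i.d., independent of $b_u$, and have a finite mean. Their density $f$ is positive, continuous, even and nonincreasing on $[0,\infty)$.

**Theorem 3 (Stein Threshold).** *Let Assumption 2 hold, with any catalog and any $K<|\mathcal I|$. Consider*
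$$\int_1^\infty\frac{d\rho}{\rho^{m-2}f(\rho)}. \tag{2}$$

*(a) If (2) is finite, there is a provider-bonus re-ranker with exposure $d(X)$ such that, for every $\theta\in\mathbb R^m$,*
$$\mathrm{MMF}(d(X))>\mathrm{MMF}(\hat e)\ \text{ almost surely},\qquad \mathbb E\,U_\theta(d(X))>\mathbb E\,U_\theta(\hat e).$$

*(b) If (2) is infinite, no re-ranker dominates top-$K$, whether or not it is fair or randomized.*

Student's $t$ with $a>1$ degrees of freedom has $f(\rho)\asymp\rho^{-a-1}$, so the condition is $m>a+4$. With three degrees of freedom, for example, top-$K$ is dominated with eight providers and is not with seven. For Gaussian, logistic and Laplace densities, case (b) holds for every $m$.

The re-ranker in (a) pays a dividend when the estimated qualities are close together. When they are far apart, it moves exposure from providers with above-average estimates to those below the average. Heavy tails make this cheap, because even a weak provider has users who nearly prefer its items. A large number of providers makes the statistical gain outweigh the cost.

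### 4.4 Dividends for online applications

The best rate depends on $\theta$, but it can be estimated.

**Theorem 4 (Choice of Rate).** *Let Assumption 1 hold, and let $Z\sim N(0,\Sigma)$ with known $\Sigma\preceq\sigma^2I$. Suppose $G$ has a bounded continuous Hessian. Put $H=\nabla^2G(X)$ and*
$$\hat\lambda=\mathrm{tr}(\Sigma H),\qquad \Delta^2=\sigma^2\,\mathbb E|\hat e-\gamma|^2+2\sigma^4\,\mathbb E\sum_pH_{pp}^2 .$$
*Let $\hat t$ maximize $\hat\lambda t-C(t)$ on $[0,1]$. Let $\bar t$ be the largest $t\in[0,1]$ with $C(t)\le\hat\lambda t$. Then, for every $\theta$,*
$$\mathbb E\,U_\theta(e_{\hat t})\ge\mathbb E\max_tU_\theta(e_t)-\Delta,\qquad \mathbb E\,U_\theta(e_{\bar t})\ge\mathbb E\,U_\theta(\hat e)-\Delta .$$

If $\hat e_p$, $\gamma_p$ and $H_{pp}$ are $O(K/m)$ in root mean square, then $\Delta=O((\sigma+\sigma^2)K/\sqrt m)$. In such markets, the fairness weight $\hat\lambda$ is justified by user utility alone.

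For a given rate, the dividend can be run without knowing the taste law. We use the dual descent of [1, 2] with a different target.

> **Algorithm 1: Online dividend re-ranking**
>
> Set $\mu_1=0$ and $\eta=1/(K\sqrt T)$. For users $n=1,\dots,T$:
>
> 1. Let $\hat L_n$ be the top-$K$ list under $\hat s_{u_n,i}$.
> 2. Serve the top-$K$ list $L_n$ under $\hat s_{u_n,i}+\mu_{n,p(i)}$.
> 3. Set $g_n=(1-t)c(\hat L_n)+t\gamma-c(L_n)$ and $\mu_{n+1}=\mu_n+\eta g_n$.

**Lemma 2 (Online Bound).** *Let users be i.i.d. under Assumption 1, and condition on $X$. Let $\mu^*\in\mathcal W$ satisfy $e(X+\mu^*)=e_t$, and put $B=2|\mu^*|+2$. The expected average exposure of Algorithm 1 is within $KB/\sqrt T$ of $e_t$. Its expected average true utility is at least $U_\theta(e_t)-K(1+B|Z|)/\sqrt T$.*

## 5 A Worked Example

We report no experiments, but the logit model shows how large the effect can be. Take $K=1$, one item per provider, i.i.d. standard Gumbel tastes and $Z\sim N(0,\sigma^2I)$. Then $e_p(x)\propto\exp(x_p)$, and $V$ is entropy up to a constant.

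Stein's identity gives $w=\sigma^2(1-\mathbb E|\hat e|^2)$. Bounding relative entropy by the $\chi^2$ divergence gives
$$C(t)=\mathrm{KL}(e_t\,\|\,\hat e)\le t^2\Big(\sum_p\gamma_p^2/\hat e_p-1\Big).$$
Since $1/\hat e_p=\sum_q\exp(X_q-X_p)$, we have $\mathbb E[1/\hat e_p]\le\exp(\sigma^2)/e_p^*$. With $Q=\sum_p\gamma_p^2/e^*_p$, Theorem 1(a) yields
$$R(0)-R(t)\ge t\sigma^2(1-\mathbb E|\hat e|^2)-t^2\big(Q\exp(\sigma^2)-1\big).$$
Suppose $\sigma=1/2$, $Q\le2$ and $\mathbb E|\hat e|^2\le0.01$. The right side is then positive for $0<t\le0.15$. Every provider can be guaranteed 15% of its fair share, plus 85% of its top-$K$ exposure, while expected user utility rises.

## 6 Conclusion

With unbiased provider-level errors, plain top-$K$ need not lie on the true frontier of utility and fairness. A small dividend improves both on any bounded set of qualities. Under Assumption 2, the integral (2) decides whether one re-ranker can do so for all qualities.

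Two limits should be noted. First, the gains in Theorems 1 and 3 are strict but can be very small in highly unequal markets. Second, the errors must be shared across users. Suppose $K=1$, two single-item providers have true scores 1 and 0 for everyone, and errors are drawn independently for each user. Then moving exposure to the weaker provider only lowers utility.

## A Appendix

We use two Gaussian identities [12, 22]. For $Z\sim N(0,\Sigma)$ and a Lipschitz vector field $F=F(Z)$,
$$\mathbb E[Z\cdot F]=\mathbb E\,\mathrm{tr}(\Sigma\nabla F), \tag{3}$$
$$\mathbb E\big(Z\cdot F-\mathrm{tr}(\Sigma\nabla F)\big)^2=\mathbb E[F^\top\Sigma F]+\mathbb E\,\mathrm{tr}\big((\Sigma\nabla F)^2\big). \tag{4}$$

### A.1 Proof of Lemma 1

Ties have probability zero, so the convex function $G$ is $C^1$ with gradient $e(x)$. Every list has positive probability, so $e(x)\in\mathcal E^\circ$.

Suppose $x-y$ is not a multiple of $\mathbf 1$, and choose $p,q$ with $(x-y)_p>(x-y)_q$. For every user, the lists $L_x,L_y$ chosen at $x,y$ satisfy $(x-y)\cdot(c(L_x)-c(L_y))\ge0$. On an open set of tastes, $K-1$ items are in both lists, and the last slot goes to $p$ at $x$ and to $q$ at $y$. Hence $(x-y)\cdot(e(x)-e(y))>0$. This proves strict convexity, and shows that $\mathcal E$ has dimension $m-1$.

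We have $G(x)\ge\max_{e'\in\mathcal E}x\cdot e'-\mathbb E\sum_i|\xi_{u,i}|$. For $e\in\mathcal E^\circ$, the function $G(x)-x\cdot e$ is therefore coercive on $\mathcal W$. Its unique minimizer satisfies $e(x)=e$.

The pairs of taste utility and exposure achieved by randomized policies form a compact convex set, by weak-\* compactness. So $V$ is concave, bounded and upper semicontinuous. Also $V(e)\le G(x)-x\cdot e$, with equality at $x=x(e)$. The gradient formula is Legendre duality [24, Theorem 26.5]. ∎

### A.2 Proof of Theorem 1

A uniformly random list has exposure $\gamma$, so $\gamma$ and all $e_t$ lie in $\mathcal E^\circ$. Put $\ell(t)=G(\theta)-U_\theta(e_t)$. By Lemma 1, $\ell$ is convex and $C^1$, with
$$\ell'(t)=(x(e_t)-\theta)\cdot(\gamma-\hat e).$$
Here $\ell'(0)=-Z\cdot(\hat e-\gamma)$ is integrable and $\ell'(1)$ is bounded. Since $\ell'$ is monotone, $R'=\mathbb E\ell'$ on $[0,1]$. In particular $R'(0)=-w$. Equation (1) gives
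$$\ell(t)=\ell(0)+C(t)-t\,Z\cdot(\hat e-\gamma), \tag{5}$$
whose expectation is the formula in (a).

By definition,
$$\mathrm{Unf}(e)=V(e)-V(\gamma)+x(e)\cdot(e-\gamma),\qquad \mathrm{Unf}(e(x))=G(x)-x\cdot\gamma-V(\gamma).$$
Use the first formula for $e_t$ and the second for $e^*$. This gives
$$\ell(t)+\mathrm{Unf}(e_t)-\mathrm{Unf}(e^*)=(x(e_t)-\theta)\cdot(e_t-\gamma)=-(1-t)\ell'(t). \tag{6}$$

The function $\mathrm{Unf}(e(x))$ is invariant along $\mathbf 1$ and strictly convex on $\mathcal W$. Jensen's inequality gives $\mathbb E\,\mathrm{Unf}(\hat e)>\mathrm{Unf}(e^*)$. The expectation of (6) at $t=0$ then gives $w>R(0)$. Moreover $R(0)>0$, because $\hat e\ne e^*$ with positive probability. This proves (a).

Since $R'(0)<0$, we have $t^*>0$, and convexity gives $R(t)<R(0)$ on $(0,t^*]$. Either $t^*=1$ or $R'(t^*)=0$. In both cases, the expectation of (6) at $t^*$ is zero. This proves (b).

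For (c), let $O_t$ be the set of $\theta$ with $R(t)<R(0)$. It is open by bounded convergence. By convexity, these sets grow as $t$ decreases, and by (a) they cover $\mathbb R^m$. One of them therefore contains the compact closure of $\Theta$. ∎

### A.3 Proof of Theorem 2

**Part (a).** The function $\psi(x)=r(e(x))$ is bounded, continuous and nonconstant. We claim that
$$\mathbb E\psi(\theta+Z)>\psi(\theta)$$
for some $\theta$ and some $Z\sim N(0,\Sigma)$ with $\Sigma\succ0$. Otherwise every mollification $\psi_\epsilon$ satisfies the reverse weak inequality for all $\theta$ and $\Sigma$. Scaling $\Sigma$ to zero gives $\mathrm{tr}(\Sigma\nabla^2\psi_\epsilon)\le0$ for all $\Sigma\succ0$. Then $\psi_\epsilon$ is concave and bounded, hence constant. So is $\psi$, a contradiction.

The function $s\mapsto\mathbb E\psi(\theta+sZ)$ therefore has a positive derivative at some $s\in(0,1)$. Replace $Z$ by $sZ$ and $\Sigma$ by $s^2\Sigma$. Differentiating the Gaussian density then gives
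$$2c:=\mathbb E\big[(Z^\top\Sigma^{-1}Z-m)\,\psi(\theta+Z)\big]>0 .$$

Define
$$F_\lambda(x)=\lambda^{-1}\Big(\max_e\{U_x(e)+\lambda r(e)\}-G(x)\Big).$$
This function is Lipschitz, and $\lambda\nabla F_\lambda(x)=e^\lambda(x)-e(x)$ almost everywhere. It also satisfies $r(e(x))\le F_\lambda(x)\le r(e^\lambda(x))$. As $\lambda\to0$, we have $e^\lambda(x)\to e(x)$, because $e(x)$ is the unique maximizer of the upper semicontinuous function $U_x$. Hence $F_\lambda\to\psi$ pointwise and boundedly.

By (1), the inequality $U_X(\hat e)\ge U_X(e^\lambda)$, and integration by parts,
$$\frac{\mathbb E[U_\theta(\hat e)-U_\theta(e^\lambda)]}{\lambda}\ge\mathbb E[Z\cdot\nabla F_\lambda(X)]=\mathbb E\big[(Z^\top\Sigma^{-1}Z-m)F_\lambda(X)\big].$$
The right side tends to $2c$, which proves (a).

**Part (b).** By Lemma 1, the derivative in question is $-\mathbb E[Z\cdot g(\hat e)]$. For $g(e)=v-ce$, it equals $c\,\mathbb E[Z\cdot(e(\theta+Z)-e(\theta))]\ge0$.

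For the converse, note that $\mathcal E=\{e\ge0:\sum_pe_p=K\}$. Take $e$ and $e'=e+\delta(\mathbf 1_p-\mathbf 1_q)$ in $\mathcal E^\circ$ with $\delta>0$. Take any $z$ with $z_p>z_q$, and let $M>2\max_k|z_k|$. Build the following population:

- For each provider $k$, a fraction $\min(e_k,e'_k)/K$ of users have taste $M$ for its items and 0 for the rest.
- The remaining fraction $\delta/K$ have taste $M$ for the items of both $p$ and $q$, and 0 for the rest.

Add independent Gaussian terms to all tastes, so that Assumption 1 holds. As their variance tends to zero, $e(z)\to e'$ and $e(-z)\to e$. Taking $\theta=0$ and $Z=\pm z$ with equal probabilities gives $z\cdot(g(e')-g(e))\le0$.

This holds whenever $z_p>z_q$, so $g(e')-g(e)$ is a nonnegative multiple of $\mathbf 1_q-\mathbf 1_p$. The rest is a standard functional-equation argument (compare [25]). Transfers between two other providers leave $g_k$ unchanged, so $g_k$ depends only on $e_k$. Since $m\ge3$,
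$$g_p(\alpha+\delta)-g_p(\alpha)=g_q(\beta+\delta)-g_q(\beta)\le0$$
for all $p\ne q$ and all positive $\alpha,\beta,\delta$ with $\alpha+\beta+\delta<K$. The increment thus depends only on $\delta$. It is additive and continuous, so it equals $-c\delta$ for some $c\ge0$. ∎

### A.4 Proof of Theorem 3(a)

**Curvature.** For item offsets $z\in\mathbb R^{\mathcal I}$, let $G_0(z)=\mathbb E\max_L\sum_{i\in L}(z_i+\zeta_i)$. Its derivative $\pi_i(z)=\partial_iG_0(z)$ is the probability that item $i$ is listed. Its Hessian is the Laplacian of the weighted graph with edge weights
$$-\partial_j\pi_i=\int f(s-z_i)f(s-z_j)\,\Pr(\text{exactly }K-1\text{ other items score above }s)\,ds .$$

Suppose $\max z-\min z\le D$, and number the items so that $z_1\ge z_2\ge\cdots$.

- For an edge $(K,j)$ with $j>K$, restrict the integral to $|s-z_K|\le1$.
- For an edge $(i,K+1)$ with $i\le K$, restrict it to $|s-z_{K+1}|\le1$.

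In both cases, require the other items numbered at most $K$ to score above $s$, and the rest to score below $s$. These events are independent, and each has probability at least $\Pr(\zeta>1)>0$. Each such edge therefore has weight at least a constant times $f(D+1)$, and these edges form a connected graph. So
$$\nabla^2G_0(z)\succeq c_0f(D+1)I\quad\text{on vectors with sum zero}, \tag{7}$$
where $c_0>0$ does not depend on $z$ or $D$.

Apply (7) on the segment from $z$ to the vector with coordinates $i,j$ exchanged. By the symmetry of $G_0$,
$$\pi_i(z)-\pi_j(z)\ge c_0f(D+1)(z_i-z_j)\qquad\text{if }z_i\ge z_j. \tag{8}$$

Put $\kappa(\rho)=c_0f(2\rho+4)$. For $x\in\mathcal W$ with $|x|\le\rho+1$, the offsets $z_i=x_{p(i)}+b_i$ have range at most $2\rho+3$. For $h\in\mathcal W$, the vector $(h_{p(i)})_i$ has distance at least $|h|$ from the constant vectors. Averaging (7) over $b$ shows that $G$ is $\kappa(\rho)$-strongly convex on the ball of radius $\rho+1$ in $\mathcal W$.

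**Cost of a transfer.** Let $y$ be the projection of $X$ onto $\mathcal W$, and let $\rho=|y|$. Take $g\in\mathcal W$ with $|g|<\kappa(\rho)/2$.

The function $G(x)-x\cdot(\hat e+g)$ has gradient $-g$ at $y$. By strong convexity, it is larger on the unit sphere about $y$ than at $y$. Its minimum is therefore attained inside that sphere, and lies at most $|g|^2/(2\kappa(\rho))$ below its value at $y$. So $\hat e+g\in\mathcal E^\circ$, and
$$U_X(\hat e+g)\ge U_X(\hat e)-\frac{|g|^2}{2\kappa(\rho)}. \tag{9}$$

**The re-ranker.** Finiteness of (2) implies that $m>3$ and that
$$J(\rho)=\int_\rho^\infty\frac{ds}{s^{m-2}\kappa(s)}<\infty\qquad(\rho>0).$$
Set $\rho_0=2m$, $\rho_1=2m+1$, $M=(2K+1)\rho_1^{m-2}$ and $c_1=MJ(\rho_1)$. Define continuous functions $\beta$ and $\Phi$ as follows:

| Range | $\beta(\rho)$ | $\Phi(\rho)$ |
|---|---|---|
| $\rho\le\rho_0$ | $1$ | $0$ |
| $\rho_0\le\rho\le\rho_1$ | $\rho_1-\rho$ | $M(\rho-\rho_0)$ |
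| $\rho\ge\rho_1$ | $0$ | $c_1/J(\rho)$ |

For a small constant $\epsilon\in(0,1)$, let
$$v(y)=\beta(\rho)\,(e(y)-\gamma)+\Phi(\rho)\rho^{1-m}y,\qquad d(X)=\hat e-\epsilon v(y).$$
Since $\mathcal W$ has dimension $m-1$,
$$\operatorname{div}v=\beta\,\mathrm{tr}\nabla^2G+\beta'\,(e(y)-\gamma)\cdot y/\rho+\Phi'\rho^{2-m}.$$
We bound this in the three ranges.

- For $\rho<\rho_0$, it is at least $\kappa(\rho_0)$.
- For $\rho_0<\rho<\rho_1$, it is at least $-2K+M\rho_1^{2-m}=1$.
- For $\rho>\rho_1$, we have $|v|=\Phi\rho^{2-m}$ and $\Phi'=\Phi^2\rho^{2-m}/(c_1\kappa)$. Hence $\operatorname{div}v=|v|^2/(c_1\kappa)$.

Since $\kappa$ is nonincreasing, $J(\rho)\ge\rho^{3-m}/((m-3)\kappa(\rho))$. So $|v|\le c_1(m-3)\kappa(\rho)/\rho$ in the last range. It follows that $\Phi\rho^{1-m}$ and $\Phi'\rho^{2-m}$ are bounded there, and $v$ is Lipschitz. On the ball $\rho\le\rho_1$, the field $v$ is bounded and $\kappa$ is bounded away from zero. Hence there is $c_2>0$ such that
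$$|v|\le c_2\kappa(\rho),\qquad \operatorname{div}v>0,\qquad |v|^2/\kappa(\rho)\le c_2\operatorname{div}v, \tag{10}$$
where the last two hold almost everywhere. Choose
$$\epsilon<\min\{1/2,\ \sigma^2,\ \min_p\gamma_p\}/c_2 .$$
None of these choices depends on $\theta$.

**Utility.** By (1), (9), (3) and (10), for every $\theta$,
$$\mathbb E[U_\theta(d(X))-U_\theta(\hat e)]\ge\mathbb E\Big[\epsilon Z\cdot v-\frac{\epsilon^2|v|^2}{2\kappa}\Big]\ge\frac{\epsilon\sigma^2}{2}\,\mathbb E\operatorname{div}v>0 .$$

**Fairness.** Almost surely $\hat e\ne\gamma$, so $\mathrm{MMF}(\hat e)<1$. For $\rho\le\rho_0$, the rule is a dividend with rate $\epsilon$, and MMF rises strictly.

Now let $\rho>\rho_0$. If $y_p<0$, then
$$d_p/\gamma_p>(1-\epsilon\beta)\,\hat e_p/\gamma_p+\epsilon\beta\ge\mathrm{MMF}(\hat e).$$

If $y_p\ge0$, let $q$ minimize $y_q$. The vector $y-y_q\mathbf 1$ is nonnegative, has sum $m|y_q|$, and has norm at least $\rho$. Hence $y_q\le-\rho/m\le-2$. For every $b$, each item of $p$ then has an offset at least 1 above that of each item of $q$. By (8), its probability of being listed is larger by at least $\kappa(\rho)$.

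The ratio $\hat e_p/\gamma_p$ is $|\mathcal I|/K\ge1$ times the average of these probabilities over $\mathcal I_p$. Therefore
$$d_p/\gamma_p\ge\hat e_q/\gamma_q+\kappa(\rho)-\epsilon|v|/\gamma_p>\mathrm{MMF}(\hat e).$$
Every provider thus ends strictly above the old minimum. ∎

### A.5 Proof of Theorem 3(b)

Suppose some re-ranker dominates top-$K$, strictly at $\theta^0$. Consider only vectors $\theta$ with the same coordinate sum as $\theta^0$. The coordinate sum of $X$ then has a fixed law and is independent of the projection $y$. Average the exposure over this sum and over any internal randomness. By the concavity of $V$, this cannot reduce utility.

We may therefore take $\theta,Z,y\in\mathcal W$ and a deterministic exposure $d(y)$. The gain
$$\Gamma(\theta)=\mathbb E[U_\theta(d(y))-U_\theta(e(y))]$$
is continuous, nonnegative and positive somewhere. We construct weights $\omega_\epsilon\uparrow1$ with $\int\Gamma\omega_\epsilon\to0$, which contradicts monotone convergence. Below, $c$ denotes constants independent of $\epsilon$ and $\theta$.

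**A bound on the weighted gain.** Put
$$B(y,h)=G(y+h)-G(y)-h\cdot e(y).$$
This is convex in $h$, and is unchanged when a multiple of $\mathbf 1$ is added to $h$.

Let $\omega\ge0$ be a nonzero, compactly supported Lipschitz function on $\mathcal W$, viewed as an unnormalized prior. Let $\bar\theta(y)$ be the posterior mean. Since $U_\theta$ is affine in $\theta$, the posterior expected gain at $y$ is at most
$$G(\bar\theta)-U_{\bar\theta}(e(y))=B(y,\bar\theta-y).$$
Integration by parts gives $\bar\theta-y=\sigma^2\,\mathbb E[\nabla\log\omega(\theta)\mid y]$. By Jensen's inequality,
$$\int\Gamma\omega\le\int_{\omega>0}\omega(\theta)\,\mathbb E\,B\big(\theta+Z,\ \sigma^2\nabla\log\omega(\theta)\big)\,d\theta. \tag{11}$$

**A norm whose gradient separates only distant providers.** On $\mathcal W$, define the norm
$$N(\theta)=\max_{\emptyset\ne S\subsetneq\mathcal P}\frac{\sum_{p\in S}\theta_p}{a_{|S|}},\qquad a_k=k(m-k).$$
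Let $S$ attain the maximum, and put $k=|S|$. For $p\in S$ and $q\notin S$, compare $S$ with $S\setminus\{p\}$ and $S\cup\{q\}$. This gives
$$\theta_p\ge N(a_k-a_{k-1}),\qquad \theta_q\le N(a_{k+1}-a_k).$$
These inequalities also hold when the compared set is empty or all of $\mathcal P$, since its sum is then zero. Hence
$$\theta_p-\theta_q\ge2N(\theta)\qquad(p\in S,\ q\notin S). \tag{12}$$
Almost everywhere, $\nabla N=\mathbf 1_S/a_k$ up to a multiple of $\mathbf 1$.

**Effect of lowering $S$.** Lower the scores of $S$ by $h\ge0$. Re-optimizing a user's list gains at most $Kh$. It gains nothing unless an item $i$ of some $p\in S$ changes order with an item $j$ of some $q\notin S$. Such a change requires
$$\zeta_j-\zeta_i+(Z_q-Z_p)\in[\delta-h,\delta],\qquad \delta=\theta_p-\theta_q+b_i-b_j\ge2N-1,$$
where the bound on $\delta$ follows from (12).

If $N\ge1$ and $h\le N/2$, this interval lies in $[N/2,\infty)$. One of the three independent summands is then at least $N/6$. The density of their sum on the interval is therefore at most
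$$\tilde f(N)=2f(N/6)+\varphi(N/6),$$
where $\varphi$ is the $N(0,2\sigma^2)$ density. A union bound over item pairs gives, for $N\ge1$,
$$\mathbb E\,B(\theta+Z,-h\mathbf 1_S)\le
\begin{cases}c\,h^2\tilde f(N),&h\le N/2,\\ Kh,&\text{always}.\end{cases} \tag{13}$$

**The weights.** Put $\chi(\rho)=\rho^{m-2}\tilde f(\rho)$. Let $A(\rho)=0$ for $\rho\le1$, and
$$A(\rho)=\int_1^\rho\min\{1,1/\chi(s)\}\,ds\qquad(\rho\ge1).$$
We claim that $A(\rho)\to\infty$. There are two cases.

- Suppose $\chi(\rho)\le1$ for arbitrarily large $\rho$. Since $\tilde f$ is nonincreasing, $\chi\le2^{m-2}$ on each corresponding interval $[\rho,2\rho]$, and the claim follows.
- Otherwise $\chi>1$ for all large $\rho$. The Gaussian part of $\chi$ tends to zero, so eventually $\chi(\rho)\le4\rho^{m-2}f(\rho/6)$. The claim follows from the divergence of (2).

Define
$$\omega_\epsilon(\theta)=\big(1-\epsilon A(N(\theta))\big)_+^{m+1}.$$
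These functions are Lipschitz, have compact support, and increase to 1 as $\epsilon\downarrow0$. Up to a multiple of $\mathbf 1$, we have $\sigma^2\nabla\log\omega_\epsilon=-h\mathbf 1_S$, where
$$0\le h\le \frac{c\,\epsilon A'(N)}{1-\epsilon A(N)} .$$
In particular, $h=0$ for $N<1$. The image of Lebesgue measure on $\mathcal W$ under $N$ is a constant multiple of $\rho^{m-2}d\rho$. We split (11) according to (13).

Since $(A')^2\chi\le A'$, the region $h\le N/2$ contributes at most
$$c\epsilon^2\int_{\epsilon A<1}(A')^2\chi\,d\rho\le c\epsilon^2\int_{\epsilon A<1}A'\,d\rho=c\epsilon .$$

In the region $h>N/2$, we have $1-\epsilon A\le c\epsilon/N$. Hence $\omega_\epsilon h\le c\epsilon(1-\epsilon A)^m\le c\epsilon^{m+1}N^{-m}$. This region contributes at most $c\epsilon^{m+1}\int_1^\infty\rho^{-2}d\rho$.

Thus $\int\Gamma\omega_\epsilon\to0$, which is the required contradiction. ∎

### A.6 Proof of Theorem 4

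Put $W=Z\cdot(\hat e-\gamma)$. By (5), the true gain of rate $t$ over top-$K$ is $tW-C(t)$. For every $t\in[0,1]$, the definition of $\hat t$ gives
$$[tW-C(t)]-[\hat tW-C(\hat t)]\le(t-\hat t)(W-\hat\lambda)\le|W-\hat\lambda| .$$
Likewise, $\bar tW-C(\bar t)\ge\bar t(W-\hat\lambda)\ge-|W-\hat\lambda|$. It remains to show that $\mathbb E|W-\hat\lambda|\le\Delta$.

Applying (4) to $F=e(\theta+Z)-\gamma$ gives
$$\mathbb E(W-\hat\lambda)^2\le\sigma^2\,\mathbb E|\hat e-\gamma|^2+\sigma^4\,\mathbb E\sum_{p,q}H_{pq}^2 .$$
Raising one provider's scores cannot raise another's exposure, and total exposure is fixed. So $H$ has nonpositive off-diagonal entries and zero row sums. Hence $\sum_qH_{pq}^2\le2H_{pp}^2$, and the right side is at most $\Delta^2$. ∎

### A.7 Proof of Lemma 2

We have $|g_n|^2\le2K^2$ and $\mathbb E[g_n\mid\mu_n]=e(X+\mu^*)-e(X+\mu_n)$. The monotonicity of $\nabla G$ gives
$$\mathbb E|\mu_{n+1}-\mu^*|^2\le\mathbb E|\mu_n-\mu^*|^2+2\eta^2K^2 .$$
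Summing over $n$ yields $\mathbb E|\mu_{T+1}|\le B$. The expected average exposure equals $e_t-\mathbb E\mu_{T+1}/(\eta T)$, which proves the first claim.

Since $e(X+\mu_n)$ maximizes $U_{X+\mu_n}$, the expected estimated utility at step $n$ is at least $U_X(e_t)+\mathbb E[\mu_n\cdot g_n]$. Moreover,
$$\sum_n\mu_n\cdot g_n=\frac{|\mu_{T+1}|^2-\eta^2\sum_n|g_n|^2}{2\eta}\ge-K\sqrt T .$$
The expected average estimated utility is therefore at least $U_X(e_t)-K/\sqrt T$. Subtracting the inner product of $Z$ with the expected average exposure, as in (1), proves the second claim. ∎
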